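# Optimal Iterative Thresholding, with and without Inner Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fornasier and Rauhut attached to firm thresholding a functional with adaptive $\ell_1$-weights. They minimized it either by thresholded Landweber steps or by solving a sequence of reweighted problems. We determine how far these algorithms can be improved, for constant parameters, sufficiently large dimension and deterministic methods.

In the strictly convex range we compute the exact worst-case error of the best method that uses a given positive number of Landweber steps and a given number of exact inner minimizations. In the latter, any convex penalty may replace the weighted $\ell_1$-norm. With Landweber steps alone, the optimal method needs one thresholding per step and has precisely the error bound of the Chebyshev iteration for linear systems. This upper bound holds for every convex penalty.

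At the limit of convexity we find the exact error in the seminorm of the quadratic part. Beyond that limit, up to and including hard thresholding, a fixed small relative accuracy requires a number of steps proportional to the dimension.

**Key words:** linear inverse problems, firm thresholding, reweighting, Chebyshev iteration, information-based complexity

**AMS subject classifications:** 65J22, 65K10, 65Y20, 90C25, 41A20

## 1 Introduction

Sparse solutions of a linear equation $Tu=g$ are often computed by combining Landweber steps with soft thresholding [4]. Firm thresholding [9] avoids the shrinkage of large coefficients. Fornasier and Rauhut [8] showed that it arises from a functional $J(u,v)$ in which the $\ell_1$-weights $v$ are variables too. This functional is convex when a certain ratio $\eta$ of its parameters is at most one. Convex functionals with non-convex penalties have since been studied widely, see for instance [16].

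There are two algorithms for $J$. The one from [7] alternates between solving a weighted $\ell_1$-problem and updating the weights, as do the reweighting methods [3, 20]. The one from [8] is a single thresholded Landweber iteration. In the strictly convex case it reduces the error by an explicit factor $\beta<1$ per step. Its authors expected it to be the faster algorithm and left the comparison open.

We ask what the best algorithm built from these two kinds of steps can achieve. An inner minimization may use any convex penalty in addition to the damping term of $J$. The penalty may depend on everything computed so far, and the inner problem is solved exactly. For $\eta<1$ and large enough dimension, we show that the smallest worst-case relative error after $n_0\ge1$ Landweber steps and $n_1$ inner minimizations is exactly

$$
\frac{1}{\cosh\Big(n_0\operatorname{arcosh}\big(\tfrac2\beta-1\big)+n_1\operatorname{arcosh}\big(\tfrac2{\eta\beta}-1\big)\Big)}. \tag{1.1}
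$$

For $\eta=1$ there is a corresponding formula. It gives an exact rate of exchange between the two kinds of steps.

For $n_1=0$, (1.1) is the bound of the Chebyshev iteration for linear systems [11]. Thus the non-smooth penalty costs nothing in the worst case. If the quadratic part has spectrum in $[\mu,L]$, the asymptotic factor per step is

$$
\frac{1-\sqrt{\mu/L}}{1+\sqrt{\mu/L}}.
$$

Peaceman–Rachford splitting achieves this factor [10], but it solves a linear system in each step. For gradient methods on general smooth, strongly convex functions the best factor is $1-\sqrt{\mu/L}$, even without a penalty [5, 17, 18]. For small $\mu/L$ that means twice as many steps.

For $\mu=0$ our algorithm also applies to the $\ell_1$-functional of [4] with $\|T\|\le1$. After $n$ steps it gives

$$
\|T(\hat u-u^*)\|\le\frac{\|u^{(0)}-u^*\|}{2n+1}.
$$

The estimates for FISTA [1] and OptISTA [12] give the factors $2/(n+1)$ and $\sqrt2/(n+1)$ for this quantity. They also control the value of the functional, which our estimate does not. We are not aware of an earlier method that attains the Chebyshev bounds for an arbitrary convex penalty without solving linear systems.

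The lower bound for $n_1=0$ is essentially Nemirovsky's theorem on linear equations [15]. We follow his strategy of building the operator while the algorithm runs. Lower bounds that allow Euclidean proximal steps were obtained in [19]. The new difficulty is that an arbitrary penalty may couple any directions, and the point at which the operator is evaluated depends on the operator itself. We use Brouwer's theorem to show that an adversary can make each such step as uninformative as one linear resolvent.

Other ingredients are classical. The extremal functions are the rational Chebyshev functions [2]. Our algorithm uses reflections as in [14]. Its analysis treats the penalty as a dissipative feedback, in the spirit of [13], with an energy like that of the leapfrog scheme for the wave equation [6].

Section 2 introduces the setting and states the main theorem. Section 3 constructs the optimal algorithm, and Section 4 proves the matching lower bound. Section 5 treats the non-convex range. The fixed point argument is given in the Appendix.

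## 2 Motivation

### 2.1 The functional

Let $\Lambda$ be a set of $N$ indices and let $X=\ell_2(\Lambda,\mathbb R^M)$, with norm $\|\cdot\|$. Fix $q\in[1,\infty]$, $\theta,\rho>0$ and $\omega\ge0$. The functional of [7, 8] is

$$
J(u,v)=\|Tu-g\|^2+\sum_\lambda v_\lambda\|u_\lambda\|_q+\omega\|u\|^2+\theta\sum_\lambda(\rho-v_\lambda)^2,\qquad v_\lambda\ge0 .
$$

For $0\le s<1$, let $\mathcal P_s$ be the class of problems $(T,g)$ with $sI\le T^*T\le I$. We put

$$
\kappa=\max\{1,M^{2/q-1}\},\qquad \gamma=\frac{\kappa}{4\theta},\qquad \nu=\omega-\gamma,\qquad \mu=s+\nu,\qquad L=1+\nu .
$$

Note that $\|x\|_q^2\le\kappa\|x\|_2^2$ on $\mathbb R^M$. Minimizing $J$ over $v$ gives

$$
F(u)=\|Tu-g\|^2+\nu\|u\|^2+\psi(u), \tag{2.1}
$$

where

$$
\psi(u)=\gamma\|u\|^2+\sum_\lambda p(\|u_\lambda\|_q),\qquad p(t)=\min_{v\ge0}\big(vt+\theta(\rho-v)^2\big).
$$

Let $d=M^{-1/2}(1,\dots,1)$ if $q\le2$, and $d=(1,0,\dots,0)$ otherwise. We set

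$$
X_0=\{(h_\lambda d)_{\lambda}:h\in\mathbb R^\Lambda\},\qquad \sigma=\frac{\theta\rho}{\sqrt\kappa},\qquad u^\circ=(\sigma d)_{\lambda},\qquad y^\circ=2\gamma u^\circ .
$$

**Lemma 2.1.** *The function $\psi$ is convex. If $e\in X_0$ and $\|e_\lambda\|_2\le\sigma$ for all $\lambda$, then*

$$
\psi(u^\circ+e)=2\langle y^\circ,u^\circ+e\rangle,\qquad y^\circ\in\tfrac12\partial\psi(u^\circ+e).
$$

*Proof.* Let $q'$ be the dual index. For $v\ge0$, the function $\gamma\|x\|_2^2+v\|x\|_q+\theta(\rho-v)^2$ is the maximum over $\|\xi\|_{q'}\le1$ of

$$
\gamma\|x\|_2^2+v\langle\xi,x\rangle+\theta(\rho-v)^2 .
$$

These quadratics are convex in $(x,v)$, because $\|\xi\|_2^2\le\kappa=4\gamma\theta$. Minimization over $v$ preserves convexity, so $\psi$ is convex.

Next, $p(t)\ge\rho t-t^2/(4\theta)$, with equality for $0\le t\le2\theta\rho$. Since $\|\sqrt\kappa\,d\|_{q'}=1$, we obtain

$$
\gamma\|x\|_2^2+p(\|x\|_q)\ \ge\ \rho\|x\|_q\ \ge\ \rho\sqrt\kappa\,\langle d,x\rangle=4\gamma\sigma\langle d,x\rangle .
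$$

Equality holds for $x=td$ with $0\le t\le2\sigma$. Hence $\psi\ge2\langle y^\circ,\cdot\rangle$ on $X$, with equality at $u^\circ+e$. ∎

Thus $F$ is convex when $\mu\ge0$, which is the condition of [8, Lemma 2.1]. Write

$$
G(u)=T^*(Tu-g).
$$

For $\mu\ge0$, a point $u^*$ minimizes $F$ if and only if

$$
G(u^*)+\nu u^*+y^*=0\quad\text{for some } y^*\in\tfrac12\partial\psi(u^*). \tag{2.2}
$$

For $\alpha>0$ let

$$
H_\alpha(f)=\arg\min_u\ \|u-f\|^2+\alpha\psi(u).
$$

Rescaling $v$ shows that this is the damped firm thresholding operator of [8] with parameters $(\theta/\alpha,\alpha\rho,\alpha\gamma)$. For $q\in\{1,2,\infty\}$ it is given explicitly by [8, Theorem 3.2].

### 2.2 Explicit and implicit steps

A method knows the parameters of $J$, the number $s$ and an initial guess $u^{(0)}$. It learns about $(T,g)$ only through the following steps.

**Definition 1.** (a) In an *explicit step*, or step of modulus $\infty$, the method chooses $x\in X$ and receives $G(x)$.

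(b) In an *implicit step* of modulus $\zeta\in(-s,\infty)$, the method chooses a proper lower semicontinuous function $\varphi$ such that $\varphi-\zeta\|\cdot\|^2$ is convex. It receives

$$
x=\arg\min_u\ \|Tu-g\|^2+\varphi(u)
$$

together with $G(x)$.

(c) A *method with moduli $\zeta_1,\dots,\zeta_n$* performs one step of each listed modulus and then returns a point $\hat u\in X$. All its choices, including the order of the steps, are arbitrary deterministic functions of what it knows.

A thresholded Landweber step is explicit. A step of the double minimization in [7] is implicit with modulus $\omega$, whatever rule produces the non-negative weights. The same holds for damped reweighted least squares and for damped least squares on a prescribed support. If $\omega=0<s$, modulus $\omega$ admits every convex penalty.

We consider moduli $\zeta>\nu$, since otherwise the penalty in (2.1) would itself be admissible.

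### 2.3 The optimal error

Assume $\mu\ge0$. For $\zeta_k\in(\nu,\infty]$ put

$$
\chi_k=\sqrt{\frac{1+\zeta_k}{s+\zeta_k}},\qquad \tau_k=2\operatorname{artanh}\big(\chi_k\sqrt{\mu/L}\big),
$$

with $\chi_k=1$ if $\zeta_k=\infty$. The condition $\zeta_k>\nu$ ensures $\chi_k^2\mu<L$.

For $\mu=0$ minimizers need not be unique. We then use the seminorm of the quadratic part of (2.1),

$$
|e|_T^2=\frac{\|Te\|^2-s\|e\|^2}{1-s}.
$$

The *worst case* of a quantity is its supremum over $(T,g)\in\mathcal P_s$, initial guesses $u^{(0)}$, and minimizers $u^*\ne u^{(0)}$ of $F$.

**Theorem 2.2.** *Let $n\ge1$, $N\ge3n+1$ and $\zeta_1,\dots,\zeta_n\in(\nu,\infty]$.*

*(a) Let $\mu>0$. For every method with these moduli, the worst case of $\|\hat u-u^*\|/\|u^{(0)}-u^*\|$ is at least*

$$
\frac1{\cosh(\tau_1+\dots+\tau_n)} .
$$

*If at least one modulus is $\infty$, there is a method whose worst case equals this number.*

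*(b) Let $\mu=0$. The smallest worst case of $|\hat u-u^*|_T/\|u^{(0)}-u^*\|$ among methods with these moduli equals*

$$
\frac1{1+2(\chi_1+\dots+\chi_n)} .
$$

REMARK: Let $\beta=(1-s)/L$, which is the contraction factor in [8, Theorem 4.3], and let $\eta=\gamma/(s+\omega)$. The number $1-\chi_k^2\mu/L$ equals $\beta$ for $\zeta_k=\infty$, and it equals $\eta\beta$ for $\zeta_k=\omega$. This turns (a) into (1.1).

By (b), at the limit of convexity an inner minimization of modulus $\omega$ is worth exactly

$$
\sqrt{\frac{1+\omega}{s+\omega}}
$$

Landweber steps. For example, take $\omega=0$, $s=1/4$ and $\theta=\kappa$. Then solving a least squares problem exactly, with a convex penalty of one's choice, is worth two Landweber steps.

The optimal implicit steps below use shifted and rescaled copies of $\psi$. For methods confined to weighted $\ell_1$-penalties we claim only the lower bounds.

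## 3 An Optimal Thresholding Algorithm

In this section $X$ may be any real Hilbert space, and $\psi$ in (2.1) may be any proper, lower semicontinuous, convex function. We assume $sI\le T^*T\le I$ and $\mu=s+\nu\ge0$. This includes the $\ell_1$-functional of [4]. It also includes $J$ with parameters depending on $\lambda$, if we take $\nu=\inf_\lambda(\omega_\lambda-\kappa/(4\theta_\lambda))$ and this number is at least $-s$.

### 3.1 The case of Landweber steps

We first display the algorithm when all steps are explicit. For $\mu>0$ let $\tau=2\operatorname{artanh}\sqrt{\mu/L}$ and

$$
C_k=\cosh k\tau,\qquad S_k=\frac{\sinh k\tau}{\sinh\tau},\qquad \alpha_k=\frac{\tanh k\tau}{\sqrt{\mu L}} .
$$

For $\mu=0$ use the limits $C_k=1$, $S_k=k$ and $\alpha_k=2k/L$. Starting from $Z_0=W_0=u^{(0)}$, compute

$$
\begin{aligned}
x_k&=\frac{Z_{k-1}+W_{k-1}}{2S_k},\\
u^{(k)}&=H_{\alpha_k}\Big(\frac{Z_{k-1}}{C_k}+\alpha_k\big(sx_k+T^*(g-Tx_k)\big)\Big),\\
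Z_k&=2C_ku^{(k)}-Z_{k-1},\qquad W_k=W_{k-1}+2C_ku^{(k)} .
\end{aligned}\tag{3.1}
$$

Each step applies $T$, $T^*$ and a thresholding operator once. The coefficients do not depend on the total number of steps.

### 3.2 The general case

Let $\zeta_1,\dots,\zeta_n\in(\nu,\infty]$. If $\mu>0$, put

$$
\Theta_0=\operatorname{artanh}\sqrt{\mu/L},\qquad \Theta_k=\Theta_{k-1}+\tau_k,\qquad a_k=\frac{\cosh\Theta_k}{\cosh\Theta_0},\qquad b_k=\frac{\sinh\Theta_k}{\sinh\Theta_0}.
$$

If $\mu=0$, put $a_k=1$ and $b_k=1+2(\chi_1+\dots+\chi_k)$. In both cases $a_0=b_0=1$. Define the positive numbers

$$
c_k=a_k+a_{k-1},\qquad r_k=\frac{\chi_k(b_k+b_{k-1})}{L}.
$$

They satisfy

$$
b_k-b_{k-1}=\chi_kc_k,\qquad a_k-a_{k-1}=\mu r_k. \tag{3.2}
$$

This is immediate for $\mu=0$. For $\mu>0$ the first identity follows from

$$
\frac{b_k-b_{k-1}}{c_k}=\coth\Theta_0\,\tanh\frac{\tau_k}2=\chi_k .
$$

The second then follows from $a_k^2-a_{k-1}^2=(\mu/L)(b_k^2-b_{k-1}^2)$.

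Starting from $Z_0=W_0=u^{(0)}$, we determine the iterates by

$$
Z_k=c_ku^{(k)}-Z_{k-1},\qquad W_k=W_{k-1}+\chi_kc_ku^{(k)}, \tag{3.3}
$$

$$
(1-s)r_kx_k=\chi_k(W_k+W_{k-1})-(Z_k-Z_{k-1}), \tag{3.4}
$$

$$
Z_k-Z_{k-1}+r_k\big(G(x_k)-sx_k+y_k\big)=0,\qquad y_k\in\tfrac12\partial\psi(u^{(k)}). \tag{3.5}
$$

**Lemma 3.1.** *The system (3.3)–(3.5) can be solved with one step of modulus $\zeta_k$.*

*Proof.* Inserting (3.3) into (3.4) gives

$$
(1-s)r_kx_k=(\chi_k^2-1)c_ku^{(k)}+2(\chi_kW_{k-1}+Z_{k-1}). \tag{3.6}
$$

If $\zeta_k=\infty$, then $\chi_k=1$ and $x_k$ is known in advance. Once $G(x_k)$ has been received, (3.5) is solved by

$$
u^{(k)}=H_{r_k/c_k}\Big(\frac{2Z_{k-1}-r_k(G(x_k)-sx_k)}{c_k}\Big).
$$

If $\zeta_k<\infty$, then $\chi_k^2-1=(1-s)/(s+\zeta_k)$. Hence (3.6) reads $u^{(k)}=mx_k-f$, with $m=(s+\zeta_k)r_k/c_k>0$ and a known vector $f$. Put $f'=(c_kf+2Z_{k-1})/r_k$. Then (3.5) becomes

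$$
0\in G(x_k)+\zeta_kx_k-f'+\tfrac12\partial\psi(mx_k-f).
$$

This is the optimality condition of the implicit step with the admissible penalty

$$
\varphi(x)=\zeta_k\|x\|^2-2\langle f',x\rangle+m^{-1}\psi(mx-f).\qquad∎
$$

If all steps are explicit, then $c_k=2C_k$, $r_k/c_k=\alpha_k$ and $(1-s)r_k=4S_k$, and we recover (3.1).

### 3.3 Convergence of the algorithm

**Theorem 3.2.** *Let $u^*$ be any minimizer of $F$.*

*(a) If $\mu>0$ and $\zeta_n=\infty$, then*

$$
\|u^{(n)}-u^*\|\le\frac{\|u^{(0)}-u^*\|}{\cosh(\tau_1+\dots+\tau_n)} .
$$

*(b) If $\mu=0$, then*

$$
\Big|\frac{W_n}{b_n}-u^*\Big|_T\le\frac{\|u^{(0)}-u^*\|}{1+2(\chi_1+\dots+\chi_n)} .
$$

The proof rests on an energy identity. The operators

$$
P=\frac{I-T^*T}{1-s},\qquad Q=\frac{T^*T-sI}{1-s}
$$

are positive semidefinite, and $P+Q=I$. With $y^*$ from (2.2), write

$$
\tilde Z_k=Z_k-a_ku^*,\quad \tilde W_k=W_k-b_ku^*,\quad \tilde u_k=u^{(k)}-u^*,\quad \tilde x_k=x_k-u^*,\quad \tilde y_k=y_k-y^* .
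$$

Define

$$
\mathcal E_k=\langle P\tilde Z_k,\tilde Z_k\rangle+\langle Q\tilde W_k,\tilde W_k\rangle .
$$

**Lemma 3.3.** *For $1\le k\le n$ we have*

$$
P(\tilde Z_k-\tilde Z_{k-1})+\chi_kQ(\tilde W_k+\tilde W_{k-1})=-r_k\tilde y_k \tag{3.7}
$$

*and $\mathcal E_k\le\mathcal E_{k-1}$. In particular, $\mathcal E_k\le\mathcal E_0=\|u^{(0)}-u^*\|^2$.*

*Proof.* By (3.2) and the definition of $c_k$, the relations (3.3) also hold for the variables with tildes. So does (3.4), because

$$
\chi_k(b_k+b_{k-1})-(a_k-a_{k-1})=(L-\mu)r_k=(1-s)r_k .
$$

Subtract $r_k$ times (2.2) from (3.5) and use $a_k-a_{k-1}=(s+\nu)r_k$. This gives

$$
\tilde Z_k-\tilde Z_{k-1}+(1-s)r_kQ\tilde x_k=-r_k\tilde y_k .
$$

Substituting (3.4) and using $I-Q=P$ proves (3.7).

By (3.3) we have $\tilde Z_k+\tilde Z_{k-1}=c_k\tilde u_k$ and $\tilde W_k-\tilde W_{k-1}=\chi_kc_k\tilde u_k$. Therefore

$$
\mathcal E_k-\mathcal E_{k-1}
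=c_k\big\langle\tilde u_k,\ P(\tilde Z_k-\tilde Z_{k-1})+\chi_kQ(\tilde W_k+\tilde W_{k-1})\big\rangle
=-c_kr_k\langle\tilde u_k,\tilde y_k\rangle .
$$

The right hand side is non-positive because $\partial\psi$ is monotone. ∎

*Proof of Theorem 3.2.* Part (b) follows from

$$
b_n^2\,|W_n/b_n-u^*|_T^2=\langle Q\tilde W_n,\tilde W_n\rangle\le\mathcal E_0 .
$$

In (a) we have $\chi_n=1$, so (3.7) and (3.3) give

$$
c_n\tilde u_n+r_n\tilde y_n=2(P\tilde Z_{n-1}-Q\tilde W_{n-1}).
$$

Take the inner product with $\tilde u_n$. Monotonicity and the Cauchy–Schwarz inequality yield

$$
c_n\|\tilde u_n\|^2\le2\,\mathcal E_{n-1}^{1/2}\big(\langle P\tilde u_n,\tilde u_n\rangle+\langle Q\tilde u_n,\tilde u_n\rangle\big)^{1/2}\le2\,\mathcal E_0^{1/2}\|\tilde u_n\| .
$$

Finally, $\tau_n=2\Theta_0$, and hence

$$
\frac{c_n}2=\frac{\cosh\Theta_n+\cosh(\Theta_n-2\Theta_0)}{2\cosh\Theta_0}=\cosh(\Theta_n-\Theta_0)=\cosh(\tau_1+\dots+\tau_n).\qquad∎
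$$

## 4 Lower Bounds

We return to the setting of Theorem 2.2.

### 4.1 A family of problems

Fix positive nodes $\xi_0<\dots<\xi_n$ in $[s,1]$ and a vector $\hat e\in\mathbb R^{n+1}$ of norm $\sigma$. They will be chosen in Section 4.3. Put

$$
\hat A=\operatorname{diag}(\xi_0,\dots,\xi_n),\qquad \hat r=(\hat A+\nu)\hat e,\qquad \bar s=\frac{1+s}2,
$$

and define the affine map

$$
B(z)=(\hat A-\bar s)z-\hat r,\qquad z\in\mathbb R^{n+1}.
$$

For a linear isometry $E:\mathbb R^{n+1}\to X_0$, let $T$ be the positive square root of $\bar sI+E(\hat A-\bar s)E^*$. Since $T$ is invertible, we can choose $g$ so that

$$
G(u^\circ+e)=\bar se+EB(E^*e)-\nu u^\circ-y^\circ\qquad\text{for all }e\in X. \tag{4.1}
$$

This problem belongs to $\mathcal P_s$. By Lemma 2.1 and (2.2), the point

$$
u^*=u^\circ+E\hat e
$$

is a minimizer. We take $u^{(0)}=u^\circ$, so that $\|u^{(0)}-u^*\|=\sigma$.

### 4.2 Reduction to rational functions

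Let

$$
D(x)=\prod_{k:\ \zeta_k<\infty}\frac{x+\zeta_k}{\zeta_k-\nu}.
$$

**Proposition 4.1.** *Let $N\ge3n+1$. For every method with moduli $\zeta_1,\dots,\zeta_n$ there are an isometry $E$ and a polynomial $\pi$, with $\deg\pi\le n$ and $\pi(-\nu)=1$, such that the output for problem (4.1) satisfies*

$$
\big|(E^*(u^*-\hat u))_i\big|\ \ge\ \frac{|\pi(\xi_i)|}{D(\xi_i)}\,|\hat e_i|,\qquad i=0,\dots,n .
$$

We first describe a step in a way that does not involve $E$. For an implicit step with penalty $\varphi$ and modulus $\zeta$, let

$$
R(w)=\arg\min_e\ \bar s\|e\|^2+2\langle w-\nu u^\circ-y^\circ,e\rangle+\varphi(u^\circ+e),\qquad w\in X.
$$

For an explicit step at $x$, let $R(w)=x-u^\circ$ for all $w$. Strong convexity gives

$$
\langle R(w)-R(w'),w-w'\rangle\le0,\qquad \|R(w)-R(w')\|\le\frac{\|w-w'\|}{\bar s+\zeta}. \tag{4.2}
$$

These inequalities are trivial for $\zeta=\infty$. Comparing optimality conditions shows that $u^\circ+e$ is the correct answer for problem (4.1) whenever

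$$
e=R\big(EB(E^*e)\big). \tag{4.3}
$$

The next lemma solves (4.3) while fixing $E$ in at most one new direction. Its proof is in the Appendix.

**Lemma 4.2.** *Let $R$ satisfy (4.2) with $\zeta\in(-s,\infty]$. Let $Y\subset\mathbb R^{n+1}$ be a subspace and $E:Y\to X$ a linear isometry. Let $U\subset X$ be a subspace orthogonal to $E(Y)$, with $\dim U\ge\dim Y+2$.*

*Then there are $z\in\mathbb R^{n+1}$, a number $t\in[0,1/(\bar s+\zeta)]$ and an isometric extension $E'$ of $E$ to $Y'=Y+\operatorname{span}\{B(z)\}$ such that $E'(Y'\cap Y^\perp)\subset U$ and*

$$
z+tB(z)\in Y,\qquad (E')^*R\big(E'B(z)\big)=z .
$$

*Proof of Proposition 4.1.* We build subspaces $Y_k$ of dimension at most $k$ and isometries $E_k:Y_k\to X_0$, starting from $Y_0=\{0\}$. The moduli are numbered in the order in which the method uses them. This does not change $D$.

At step $k$ the method chooses a map $R_k$ as above. Let $U$ consist of the vectors in $X_0$ that are orthogonal to $E_{k-1}(Y_{k-1})$ and to the vectors $e_1,\dots,e_{k-1}$ constructed so far. Then

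$$
\dim U\ge N-2(k-1)\ge k+1\ge\dim Y_{k-1}+2 .
$$

Lemma 4.2 provides $z_k$, $t_k$, $Y_k$ and $E_k$. We set $e_k=R_k(E_kB(z_k))$ and answer with the point $u^\circ+e_k$ and the gradient

$$
\bar se_k+E_kB(z_k)-\nu u^\circ-y^\circ .
$$

After $n$ steps the method returns $\hat u$. Extend $E_n$ to an isometry $E:\mathbb R^{n+1}\to X_0$ such that $E(Y_n^\perp)$ is orthogonal to $e_1,\dots,e_n$ and to $\hat u-u^\circ$. This is possible because $N\ge2n+2$.

Every direction added after step $k$ is orthogonal to $e_k$, so $E^*e_k=z_k$. By (4.1) and (4.3), all our answers are correct for the problem defined by $E$. The method therefore returns $\hat u$ on this problem, and

$$
E^*(\hat u-u^\circ)\in Y_n. \tag{4.4}
$$

It remains to describe $Y_n$. Put $\ell_k(x)=1+t_k(x-\bar s)$, $D_k=\ell_1\cdots\ell_k$ and $D_0=1$. Since $0\le t_k\le1/(\bar s+\zeta_k)$ and $\zeta_k>\nu$, we have $\ell_k(-\nu)>0$. For $x\ge-\nu$,

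$$
1\le\frac{\ell_k(x)}{\ell_k(-\nu)}=1+\frac{t_k(x+\nu)}{1-t_k(\bar s+\nu)}\le1+\frac{x+\nu}{\zeta_k-\nu}.
$$

Multiplying these inequalities gives

$$
0<\frac{D_n(x)}{D_n(-\nu)}\le D(x),\qquad x\in[s,1]. \tag{4.5}
$$

We claim that every element of $Y_k$ has the form $(f/D_k)(\hat A)\hat r$ with a polynomial $f$ of degree less than $k$. For $k=0$ this holds with $f=0$. Suppose it holds for $k-1$. Since

$$
z_k+t_kB(z_k)=\ell_k(\hat A)z_k-t_k\hat r\in Y_{k-1},
$$

there is a polynomial $f$ of degree less than $k-1$ with

$$
z_k=\frac{f+t_kD_{k-1}}{D_k}(\hat A)\,\hat r,\qquad B(z_k)=\frac{(x-\bar s)f-D_{k-1}}{D_k}(\hat A)\,\hat r .
$$

Thus $B(z_k)$ has the required form. So do the elements of $Y_{k-1}$, after multiplying numerator and denominator by $\ell_k$. This proves the claim.

By (4.4) and $\hat r=(\hat A+\nu)\hat e$, there is a polynomial $f$ of degree less than $n$ with

$$
E^*(u^*-\hat u)=\frac{D_n-(x+\nu)f}{D_n}(\hat A)\,\hat e .
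$$

Take $\pi=(D_n-(x+\nu)f)/D_n(-\nu)$ and apply (4.5). ∎

### 4.3 The choice of the spectrum

We treat both parts of Theorem 2.2 together. Put

$$
\begin{aligned}
&\varpi(x)=1, &&C=\cosh(\tau_1+\dots+\tau_n), &&\text{if }\mu>0,\\
&\varpi(x)=\sqrt{\frac{x-s}{1-s}}, &&C=1+2(\chi_1+\dots+\chi_n), &&\text{if }\mu=0 .
\end{aligned}
$$

**Lemma 4.3.** *There are nodes $\xi_0<\dots<\xi_n$ in $[s,1]$, with $\xi_0>-\nu$, and numbers $m_i>0$ with $\sum_i m_i=1$, such that*

$$
\sum_{i=0}^n m_i\Big(\frac{\varpi(\xi_i)\pi(\xi_i)}{D(\xi_i)}\Big)^2\ge\frac1{C^2}
$$

*for every polynomial $\pi$ with $\deg\pi\le n$ and $\pi(-\nu)=1$.*

*Proof.* Write $x=s+(1-s)\sin^2\phi$, where $\phi$ runs through the first quadrant. Define $\phi_k$ in the first quadrant by $\tan\phi_k=\chi_k\tan\phi$. Then

$$
e^{2\mathrm i\phi_k}=\frac{(\cos\phi+\mathrm i\chi_k\sin\phi)^2}{\cos^2\phi+\chi_k^2\sin^2\phi}=\frac{1+\mathrm i\chi_k\tan\phi}{1-\mathrm i\chi_k\tan\phi}. \tag{4.6}
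$$

The denominator in the middle equals $(x+\zeta_k)/(s+\zeta_k)$, or $1$ if $\zeta_k=\infty$. Let

$$
f_*(x)=\cos\Big(2\sum_k\phi_k\Big)\quad(\mu>0),\qquad f_*(x)=\frac{\sin\big(\phi+2\sum_k\phi_k\big)}{\sin\phi}\quad(\mu=0).
$$

Expand by (4.6). In both cases the numerator is a homogeneous polynomial of degree $n$ in $\cos^2\phi$ and $\sin^2\phi$. Hence $f_*=\pi_*/D$ with a polynomial $\pi_*$ of degree at most $n$.

We have $\pi_*(-\nu)=f_*(-\nu)=C$. For $\mu=0$ this follows by letting $\phi\to0$. For $\mu>0$, the function $f_*$ is the mean of the product of the expressions (4.6) and its reciprocal. This is an identity of rational functions in $\tan\phi$. At $x=-\nu$ we have $\tan^2\phi=-\mu/L$, and with $\mathrm i\tan\phi=\sqrt{\mu/L}$ the $k$-th factor becomes $e^{\tau_k}$.

As $x$ runs through $[s,1]$, the argument of the cosine increases from zero through $n$ half-periods, and that of the sine through $n+\frac12$ half-periods. So there are nodes $\xi_0<\dots<\xi_n$ with

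$$
\varpi(\xi_i)f_*(\xi_i)=(-1)^i .
$$

In both cases $\xi_0>-\nu$.

Let $l_i$ be the value at $-\nu$ of the $i$-th Lagrange basis polynomial for these nodes. Its sign is $(-1)^i$. Put

$$
m_i=\frac{|l_i|\,D(\xi_i)}{C\,\varpi(\xi_i)} .
$$

Interpolating $\pi_*$ gives $\sum_im_i=\pi_*(-\nu)/C=1$. Interpolating $\pi$ gives

$$
1=\sum_il_i\pi(\xi_i)\le C\sum_im_i\frac{\varpi(\xi_i)|\pi(\xi_i)|}{D(\xi_i)} .
$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 2.2.* The upper bounds follow from Lemma 3.1 and Theorem 3.2. In case (a) we order the steps so that the last one is explicit.

For the lower bounds, assume first that $s>0$ or $\mu=0$. Then the nodes of Lemma 4.3 are positive. Use them in Section 4.1 with $\hat e_i=\sigma\sqrt{m_i}$, and let $E$ and $\pi$ be given by Proposition 4.1.

The range of $E$ reduces $T^*T$, and $T^*TE=E\hat A$. Hence the squared error, which is $\|\hat u-u^*\|^2$ in (a) and $|\hat u-u^*|_T^2$ in (b), is at least

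$$
\sum_i\varpi(\xi_i)^2\big(E^*(u^*-\hat u)\big)_i^2\ \ge\ \sigma^2\sum_im_i\Big(\frac{\varpi(\xi_i)\pi(\xi_i)}{D(\xi_i)}\Big)^2\ \ge\ \frac{\|u^{(0)}-u^*\|^2}{C^2}.
$$

If $s=0$ and $\mu>0$, apply this result to the subclass $\mathcal P_{s'}\subset\mathcal P_0$ and let $s'\downarrow0$. ∎

## 5 On the Non-Convex Case

The bounds of Section 3 do not depend on the dimension. We now show that no such bound for the value of $F$ survives when the convexity condition fails. Here the standard device of hiding one direction from the method is enough.

**Theorem 5.1.** *Assume $\mu<0\le L$. For every method with $n$ steps of moduli in $(-s,\infty]$, and every initial guess, there is a problem in $\mathcal P_s$ with $g\neq0$ and*

$$
F(\hat u)-\inf F\ \ge\ \frac{|\mu|}{(1+\omega+\gamma)^2}\Big(1-\frac{n+2}N\Big)\|g\|^2 .
$$

*Proof.* We may assume $N>n+2$. Put

$$
g=Lu^\circ+y^\circ=(1+\omega+\gamma)u^\circ,
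$$

and write $F_T$ for the functional with operator $T$. Since $L\ge0$, the functional $F_I$ is convex. By Lemma 2.1 it is minimized by $u^\circ$. Run the method on $(I,g)$. Let $x_1,\dots,x_n$ be the points of its steps and $\hat u$ its output.

The vectors $h\in X_0$ orthogonal to $u^\circ,x_1,\dots,x_n,\hat u$ form a subspace of dimension at least $N-n-2$. Let $h$ be a vertex of the polytope cut out of this subspace by the conditions $\|h_\lambda\|_2\le\sigma$. At least $N-n-2$ of these conditions are active, so

$$
\|h\|^2\ge(N-n-2)\sigma^2 .
$$

Define $T$ by $Th=\sqrt s\,h$ and $Tx=x$ for $x\perp h$. Then $(T,g)\in\mathcal P_s$, and $G(x_k)=x_k-g$ for every $k$. The optimality conditions of all steps are therefore unchanged, and the method again returns $\hat u$. We have

$$
F_T(\hat u)=F_I(\hat u)\ge F_I(u^\circ)=F_T(u^\circ).
$$

On the other hand, Lemma 2.1 and $h\perp u^\circ$ give

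$$
F_T(u^\circ+h)=F_T(u^\circ)+\mu\|h\|^2 .
$$

Since $\|g\|^2=(1+\omega+\gamma)^2N\sigma^2$, the claim follows. ∎

REMARK: The order $N$ is correct, because $N+1$ explicit steps determine $T^*T$ and $T^*g$, and hence $F$ up to a constant.

Pure hard thresholding corresponds to $M=1$, $\omega=0$ and $\theta=1/4$. For unitary $T$, one explicit step then gives a minimizer [8, Section 3.1]. For every $s<1$, however close to one, Theorem 5.1 gives

$$
F(\hat u)-\inf F\ \ge\ \frac{1-s}8\,\|g\|^2
$$

on some problem in $\mathcal P_s$, as long as $n\le N/2-2$.

## A Appendix

*Proof of Lemma 4.2.* Let $\Pi$ be the orthogonal projection onto $Y$. For $z\in\mathbb R^{n+1}$ write

$$
w=w(z)=E\Pi B(z),\qquad c=c(z)=(I-\Pi)B(z).
$$

We want to map $c$ to a multiple of a unit vector $h\in U$ that is orthogonal to $R(w)$. Such a vector need not depend continuously on $w$, so we begin with an approximation.

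*Step 1: an almost orthogonal unit field.* Let $S(w)$ be the orthogonal projection of $R(w)$ onto $U$. The cone

$$
\{aS(w):a\in\mathbb R,\ w\in E(Y)\}
$$

is a locally Lipschitz image of a space of dimension $\dim Y+1<\dim U$. It therefore has measure zero in $U$ and misses some unit vector $h_0\in U$. For $\delta>0$ let $h_\delta(w)$ be the normalization of

$$
h_0-\frac{\langle h_0,S(w)\rangle}{\|S(w)\|^2+\delta}\,S(w). \tag{A.1}
$$

The vector (A.1) has positive inner product with $h_0$, so $h_\delta$ is well defined and continuous. We claim that

$$
\langle h_\delta(w),R(w)\rangle=\langle h_\delta(w),S(w)\rangle\longrightarrow0\qquad(\delta\to0) \tag{A.2}
$$

uniformly on compact subsets of $E(Y)$.

Fix such a subset and $\varepsilon>0$. Where $\|S(w)\|\le\varepsilon$, the inner product is at most $\varepsilon$ in modulus. On the compact part where $\|S(w)\|\ge\varepsilon$, the vector (A.1) converges uniformly to the component of $h_0$ orthogonal to $S(w)$. That component is continuous, and by the choice of $h_0$ it does not vanish. This proves (A.2).

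*Step 2: a fixed point.* Define

$$
e_\delta(z)=R\big(w+\|c\|h_\delta(w)\big),\qquad
\Psi_\delta(z)=E^*e_\delta(z)+\big\langle h_\delta(w),e_\delta(z)-R(w)\big\rangle\frac c{\|c\|},
$$

where the last term is zero if $c=0$. By (4.2),

$$
\big\langle h_\delta(w),e_\delta(z)-R(w)\big\rangle=-t\|c\|\quad\text{for some }t\in\Big[0,\frac1{\bar s+\zeta}\Big]. \tag{A.3}
$$

Thus the last term of $\Psi_\delta(z)$ equals $-tc$, and $\Psi_\delta$ is continuous also where $c=0$.

Since $\|\hat A-\bar s\|\le(1-s)/2$, (4.2) also gives

$$
\|e_\delta(z)\|\le\|R(0)\|+\frac{\|B(z)\|}{\bar s+\zeta}\le K+\vartheta\|z\|,\qquad \vartheta=\frac{1-s}{2(\bar s+\zeta)},
$$

with $K$ independent of $z$ and $\delta$. Here $\vartheta<1$ because $s+\zeta>0$. As $h_\delta(w)\perp E(Y)$, Bessel's inequality yields

$$
\|\Psi_\delta(z)\|\le\|e_\delta(z)\|+|\langle h_\delta(w),R(w)\rangle| .
$$

By (A.2), for all small $\delta$ the map $\Psi_\delta$ sends the closed ball of radius $(K+1)/(1-\vartheta)$ into itself. Brouwer's theorem gives a fixed point $z_\delta$ in this ball.

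*Step 3: the limit.* Choose a sequence $\delta\to0$ along which $z_\delta$, the unit vectors $h_\delta(w(z_\delta))$ and the corresponding numbers in (A.3) converge. Call the limits $z$, $h$ and $t$. With $w=w(z)$, $c=c(z)$ and $e=R(w+\|c\|h)$, the fixed point equation, (A.2) and (A.3) give

$$
z=E^*e-tc,\qquad \langle h,e\rangle=-t\|c\|. \tag{A.4}
$$

The first identity shows that $(I-\Pi)(z+tB(z))=0$, that is, $z+tB(z)\in Y$.

If $c=0$, take $E'=E$. Then $e=R(EB(z))$ and $E^*e=z$.

If $c\ne0$, extend $E$ by $E'c=\|c\|h$. This is an isometry on $Y'$, and $E'B(z)=w+\|c\|h$. Hence $e=R(E'B(z))$, and by (A.4)

$$
(E')^*e=E^*e+\langle h,e\rangle\frac c{\|c\|}=z.\qquad∎
$$
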